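# Limits of Neural Collapse in Deep Equilibrium Models over a Fixed Backbone

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Equilibrium Model (DEQ) is often described as an infinitely deep network. Sun and Shi argued, for a linear DEQ with free input features, that it matches an explicit layer in Neural Collapse ($\mathcal{NC}$) on balanced data and improves on it under imbalance. We determine how large such an advantage can be when ReLU heads of arbitrary width receive the same fixed backbone features. We characterize the datasets that a monotone DEQ can collapse, and those that any well-posed DEQ can collapse. For Gaussian features and arbitrary class proportions, this gives sharp thresholds on the backbone dimension $d$. With $K$ classes of size $n$, contractive and monotone DEQs have exactly the threshold of one explicit layer, about $2n\log K$. A negative feedback loop around a sorting network lowers it to $1.391\ldots n$ for every $K$, and no well-posed DEQ does better. This ratio is the largest possible over all class proportions, and under imbalance a contractive DEQ attains it asymptotically. The contractive lower bound extends to approximate collapse, with the optimal power of the stability margin.

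## 1 Introduction

Implicit layers define their output as the solution of an equation [2, 3]. In a DEQ this is the fixed-point equation of a weight-tied layer, so one set of weights stands in for an unbounded number of layers. It is natural to ask what this adds to the learned representation.

Sun and Shi [1] proposed to measure it by Neural Collapse [5], in which each class shrinks to a point and these points form a regular simplex. They attach either an explicit layer or a DEQ to a common backbone. They report similar behavior on balanced data and an advantage for the DEQ on imbalanced data. Their DEQ is linear and their classes have two sizes, and they leave both extensions open.

Their analysis also treats the backbone output as a free variable, so within-class variability can disappear before either head is applied. If that output is fixed, the head must produce the collapse itself. A linear DEQ then computes the same maps as a linear layer, and the first informative case is a nonlinear head. We settle this case for ReLU.

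The contributions are:

- **Exact criteria.** For every finite dataset, we characterize when a monotone DEQ, or any well-posed DEQ, can collapse it. The criteria do not involve the width.
- **Balanced classes.** On Gaussian features, contractive and monotone DEQs gain nothing over one explicit layer. A well-posed construction gains a factor of order $\log K$, and we prove that it is optimal.
- **Imbalanced classes.** We find the thresholds for all class proportions, determine exactly when a contractive DEQ has an advantage, and find the largest possible advantage. We also bound the within-class variability that remains below the contractive threshold.

## 2 Background and related works

There are $K\ge2$ classes. The backbone outputs for class $k$ form a finite set $X_k\subset\mathbb R^d$ of size $n_k$, with $n_1\ge\dots\ge n_K\ge1$ and $N=\sum_kn_k$. We write $\sigma(t)=t_+=\max(t,0)$. Vector inequalities are coordinatewise.

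### 2.1 Deep Equilibrium Models

A *head* of width $D$ maps $x$ to the solution $z(x)\in\mathbb R^D$ of

$$z=\sigma(Az+q(x)),\qquad q(x)=Ux+b. \tag{1}$$

As in [1], the feature is the entire equilibrium state. With $M=I-A$, equation (1) is the linear complementarity problem [11]

$$z\ge0,\qquad q\le Mz,\qquad q_\nu=(Mz)_\nu\ \text{ whenever }z_\nu>0. \tag{2}$$

We consider four families, each contained in the next:

- *explicit*: $A=0$;
- *contractive*: $\|A\|_2<1$, which includes the constraint $\|A\|_F\le E_H<1$ used in [1];
- *monotone* [4]: $v^TMv>0$ for all $v\ne0$;
- *well-posed* [3]: $z=\sigma(Az+q)$ has exactly one solution for every $q\in\mathbb R^D$.

Other comparisons of implicit and explicit networks concern their kernels on Gaussian mixtures [9] or the functions they express [10]. Collapse is a different requirement, because it constrains every coordinate of the state.

### 2.2 Neural Collapse

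Let $\mu_k$ be the mean of $z$ over $X_k$, and let
$$\operatorname{tr}\Sigma_W=\frac1N\sum_k\sum_{x\in X_k}\|z(x)-\mu_k\|^2,\qquad \Pi=I_K-\frac1K\mathbf 1\mathbf 1^T.$$

**Definition 2.1.** A head *collapses* the data ($\mathcal{NC}1$) if $\operatorname{tr}\Sigma_W=0$ and the $\mu_k$ are distinct. It *fully collapses* the data if, in addition, the Gram matrix of the vectors $\mu_k-\frac1K\sum_j\mu_j$ is a positive multiple of $\Pi$ ($\mathcal{NC}2$).

After full collapse, taking these centered vectors as classifier weights gives self-duality ($\mathcal{NC}3$). Our lower bounds exclude even $\mathcal{NC}1$.

### 2.3 Free and fixed features

The layer-peeled model [6], on which [1] builds, optimizes over free features. For given inputs, approximate collapse is known to be optimal in sufficiently deep regularized ResNets and transformers [8].

The closest work is that of Hong and Ling [7], on bias-free explicit ReLU layers and balanced classes. They reduce collapse to an orthogonal frame to a linear feasibility problem. Using Gordon's inequality, they show that $d/n\ge(K+1)/2+o(1)$ suffices for Gaussian mixtures at any noise level. We use an affine version of their condition.

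**Definition 2.2.** For a set $S$ of classes not containing $k$, write $k\to S$ if some affine function equals $1$ on $X_k$ and is at most $0$ on $\bigcup_{j\in S}X_j$. We call this function a *witness*, and abbreviate $k\to\{l\}$ to $k\to l$.

For a standard normal $G$ and $a,b,r>0$, define

$$\Psi(a,b)=\min_{t\in\mathbb R}\big\{a(1+t^2)+b\,\mathbb E(G-t)_+^2\big\},\qquad \psi(r)=\Psi(1,r).$$

This is a form of the Donoho–Tanner weak threshold for faces of a random polytope [12]. Our explicit baseline is essentially that classical threshold. The new results concern equilibrium heads.

The probabilistic tools come from [13, 14]. The constructions use several familiar devices: triangular implicit networks [3], damping of a monotone iteration [4], winner-take-all inhibition [15], and uniqueness of equilibrium under scalar negative feedback.

In the *Gaussian model*, all $N$ points are independent $\mathcal N(0,I_d)$ vectors, $K$ is fixed, and
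$$N\to\infty,\qquad n_k/N\to p_k>0,\qquad d/N\to\delta\in(0,\infty).$$
"With high probability" (w.h.p.) means with probability tending to one. A family has *threshold* $\delta_*$ if w.h.p. some member collapses the data when $\delta>\delta_*$, and w.h.p. no member of any width does when $\delta<\delta_*$.

This is the hardest Gaussian mixture with a common nonsingular covariance. Indeed, $U$ can whiten such a mixture and project away its means, losing at most $K$ dimensions. Our thresholds are therefore the sharp worst-case thresholds over these mixtures.

## 3 Comparison under balanced setting

### 3.1 $\mathcal{NC}$ in explicit neural networks

An explicit head can send each $X_k$ to the basis vector $e_k$ exactly when $k\to[K]\setminus\{k\}$ for every $k$. Each neuron must be constant on its own class and reject all other classes unaided.

### 3.2 $\mathcal{NC}$ in Deep Equilibrium Models

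Recurrence lets other neurons take over some of the rejection. The first theorem says exactly how much. It holds for all class sizes and makes no distributional assumption.

**Theorem 3.1 (Criteria for collapse).**

(a) *The following are equivalent.*

1. *Some monotone head collapses the data.*
2. *Some contractive head of width $K$ sends each $X_k$ to $e_k$, and hence fully collapses the data.*
3. *There are affine functions $g_k$, vanishing on $X_k$, such that*
$$\max_{X_l}g_k+\max_{X_k}g_l<0\qquad\text{for all }k\ne l. \tag{3}$$

(b) *The following are equivalent.*

1. *Some well-posed head collapses the data.*
2. *Some well-posed head of width at most $3\binom K2+3K-2$ fully collapses the data.*
3. *For all $k\ne l$, at least one of $k\to l$ and $l\to k$ holds.*

Thus a well-posed DEQ can collapse all classes as soon as an explicit layer can collapse each pair separately. The difficulty is that the witness for a pair is uncontrolled on the other classes. It must be switched off there, which requires already knowing the class. The construction guesses the class, passes the guess through a sorting network of pairwise comparisons, and closes a negative feedback loop whose only equilibrium is the correct guess. The proof is in Appendix A.

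Part (a) also has a consequence for the loss. For balanced cross-entropy with small quadratic penalties on the classifier and features, the minimizers over all nonnegative features are collapsed orthogonal frames [7, Theorem 2.1]. Scaling $(U,b)$ scales $z$, so (3) is exactly the condition for some contractive head to attain this minimum.

**Theorem 3.2 (Balanced classes).** *In the Gaussian model with $n_k=n$, explicit, contractive and monotone heads all have their threshold at*
$$d/n=\psi(K-1),$$
*which is $(2+o(1))\log K$ as $K\to\infty$. Well-posed heads have their threshold at*
$$d/n=\psi(1)=1.391\ldots$$
*Above its threshold, each family achieves full collapse w.h.p.*

This follows from Theorem 4.1 below and Lemma B.1.

## 4 Comparison under imbalanced setting

Put $P_k=p_1+\dots+p_k$.

**Theorem 4.1 (Arbitrary class proportions).** *In the Gaussian model the thresholds are*

$$\begin{aligned}
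\delta_{\rm EX}&=\Psi(p_2,1-p_2)&&\text{for explicit heads},\\
\delta_{\rm MON}&=\max_{2\le k\le K}\Psi(p_k,P_{k-1})&&\text{for contractive and for monotone heads},\\
\delta_{\rm WP}&=\Psi(p_2,p_1)&&\text{for well-posed heads}.
\end{aligned}$$

*Above their thresholds, the three equilibrium families achieve full collapse w.h.p., and so do explicit heads if $p_1=p_2$. Above $\delta_{\rm MON}$, $\mathcal{NC}1$ is achievable w.h.p. by a contractive head with $\|A\|_F\le E_H$, for every $E_H>0$.*

An optimal contractive head recognizes the rarest class first and lets it inhibit all the others. It then treats the next rarest class in the same way. The large classes, which are the expensive ones to collapse, never need to reject the small ones. The lower bound shows that no monotone recurrence improves on this ordering.

The contractive obstruction also applies to approximate collapse.

**Theorem 4.2 (Remaining variability).** *In the Gaussian model, suppose $\delta<\Psi(p_k,P_{k-1})$ for some $k\ge2$. There is $c>0$, depending only on $\delta$ and the proportions, such that the following holds w.h.p. For every $\rho<1$, every head of any width with $\|A\|_2\le\rho$ satisfies*
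$$\operatorname{tr}\Sigma_W\ \ge\ c\,(1-\rho)^2\max_{i,j\le k}\|\mu_i-\mu_j\|^2 .$$
*For balanced classes, $k=K$, and $\delta$ sufficiently close to $\delta_{\rm MON}$, the exponent $2$ cannot be decreased.*

In the step imbalance of [1], there are $K_A$ classes of size $n_A$ and $K_B\ge1$ classes of size $n_A/R$, where $R>1$. For $K_A\ge2$, the three thresholds for $d/n_A$ are

$$\psi\Big(K_A-1+\frac{K_B}R\Big),\qquad \max\Big\{\psi(K_A-1),\ \frac{\psi(RK_A+K_B-1)}R\Big\},\qquad \psi(1). \tag{4}$$

**Proposition 4.3 (Size of the advantage).**

(i) *$\delta_{\rm MON}<\delta_{\rm EX}$ if and only if $p_K<p_2$.*

(ii) *For all proportions, $\delta_{\rm EX}/\delta_{\rm WP}\le\psi(K-1)/\psi(1)$. Equality holds for balanced classes.*

(iii) *For $K_A=2$, $R=\log^2K$ and $K\to\infty$, we have $\delta_{\rm EX}/\delta_{\rm MON}=(1-o(1))\,\psi(K-1)/\psi(1)$.*

For contractive heads, this gives an exact counterpart of the picture proposed in [1]: parity under balance and an advantage under imbalance. The largest saving in backbone dimension is asymptotic to $2\log K/\psi(1)\approx1.44\log K$. The proofs are in Appendices B and C.

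## 5 Numerical illustration

The table evaluates the formulas above and involves no training. Entries are critical values of $d/n_1$.

| Class sizes | Explicit | Contractive or monotone | Well-posed |
|---|---|---|---|
| Balanced, $K=10$ | 2.65 | 2.65 | 1.39 |
| Balanced, $K=100$ | 5.22 | 5.22 | 1.39 |
| $K_A=3$, $K_B=7$, $R=10$ | 1.82 | 1.66 | 1.39 |
| $K_A=2$, $K_B=98$, $R=10$ | 2.81 | 1.39 | 1.39 |

## 6 Conclusion

On fixed Gaussian features, a well-posed ReLU equilibrium layer improves the collapse threshold of one explicit layer by at most $\psi(K-1)/\psi(1)$, and this factor is attained. By comparison, two wide explicit layers can collapse any pairwise non-parallel unit vectors [7]. Their first layer need not collapse, whereas every neuron of a DEQ is part of its feature.

Our results concern what heads can represent. We do not show that training finds these heads. The equilibrium of the sorting construction can be found by scalar bisection, but we make no convergence claim for plain fixed-point iteration on it.

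## Appendix A. Proof of Theorem 3.1

Suppose a head collapses the data. Since $q$ is affine, (2) gives

$$q(x)\le M\mu_k\ \text{ on }\operatorname{conv}X_k,\qquad q_\nu(x)=(M\mu_k)_\nu\ \text{ on }\operatorname{aff}X_k\ \text{ if }\mu_{k\nu}>0. \tag{5}$$

In both parts, statement 2 immediately implies statement 1.

### A.1 Monotone heads

**1 implies 3.** Fix $x_k\in X_k$ and put $g_k(x)=\langle\mu_k,q(x)-q(x_k)\rangle$. By (5), $g_k$ vanishes on $X_k$.

Take $x\in X_k$ and $x'\in X_l$, with $k\ne l$. The slacks $w=M\mu_k-q(x)$ and $w'=M\mu_l-q(x')$ are nonnegative and orthogonal to $\mu_k$ and $\mu_l$, respectively. Hence $\langle\mu_k-\mu_l,w-w'\rangle\le0$, and
$$-g_k(x')-g_l(x)=\langle\mu_k-\mu_l,q(x)-q(x')\rangle\ge\langle\mu_k-\mu_l,M(\mu_k-\mu_l)\rangle>0.$$
The classes are finite, so (3) follows.

**3 implies 2.** Let $m_{kl}=\max_{X_l}g_k$, and choose $\varepsilon>0$ with $m_{kl}+m_{lk}\le-2\varepsilon$ for all $k\ne l$. The matrix $Q=(m-m^T)/2$ is skew-symmetric, and $Q_{kl}\ge m_{kl}+\varepsilon$ for $k\ne l$. For $t>0$ set
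$$M=t(\varepsilon I+Q),\qquad q_k(x)=t(g_k(x)+\varepsilon).$$
For $x\in X_l$ we have $q(x)\le Me_l$, with equality in coordinate $l$. So $e_l$ solves (2). Finally,
$$A^TA=(1-t\varepsilon)^2I+t^2Q^TQ,$$
so $\|A\|_2<1$ for small $t$. ∎

### A.2 Well-posed heads

**1 implies 3.** If $\operatorname{aff}X_k$ and the compact set $\operatorname{conv}X_l$ are disjoint, an affine function separates them strictly. It is bounded on one side on $\operatorname{aff}X_k$, and hence constant there. After normalization it witnesses $k\to l$.

So if neither $k\to l$ nor $l\to k$ holds, there are points
$$x\in\operatorname{conv}X_k\cap\operatorname{aff}X_l,\qquad x'\in\operatorname{conv}X_l\cap\operatorname{aff}X_k.$$
Let $q^*$ be the coordinatewise minimum of $q(x)$ and $q(x')$. By (5), $q^*\le M\mu_k$ and $q^*\le M\mu_l$. Both points lie in both affine hulls, so these inequalities are equalities on the supports of $\mu_k$ and $\mu_l$, respectively. Thus $\mu_k\ne\mu_l$ both solve (2) for $q^*$, contradicting well-posedness.

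**3 implies 2.** Start with one neuron $z_0$, and temporarily regard its value as a free real parameter. We add neurons in feedforward order and maintain a linear combination $y$ of the neurons, with two properties.

- **(P1)** If $x\in X_k$ and $z_0=k$, every neuron has a value depending only on $k$. The resulting values $y_1,\dots,y_K$ of $y$ are distinct.
- **(P2)** If the injections $q_\nu(x)$, including the biases, are replaced by arbitrary fixed numbers, then $y$ is a continuous nondecreasing function of $z_0$.

Initially $y=z_0$, so $y_1<\dots<y_K$.

*Step 1: exchanging two adjacent classes.* Suppose $y_k$ and $y_l$ are adjacent in the current order. Name the classes so that $k\to l$, with witness $g$. Let $y_-<y_+$ be the two values, and let $\omega=\operatorname{sign}(y_l-y_k)$. Add three neurons
$$\alpha=\sigma(y-y_+),\qquad \beta=\sigma(y_--y),\qquad \chi=\sigma\big(g(x)-L\alpha-L\beta\big),$$
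and replace $y$ by
$$y'=L\alpha-L\beta+\omega\chi.$$

On classes $k$ and $l$ we have $\alpha=\beta=0$. Hence $\chi=1$ on class $k$ and $\chi=0$ on class $l$. Their new values are $\omega$ and $0$, so their order is reversed.

On every other class, exactly one of $\alpha,\beta$ is positive. Choose $L>0$ so large that on these classes $L(\alpha+\beta)$ exceeds the maximum of $g$ over all the data, which is at least $1$. Then $\chi=0$ on these classes. Those above $y_+$ get $y'=L(y-y_+)>1$, and those below $y_-$ get $y'=L(y-y_-)<-1$. So (P1) holds, and only $k$ and $l$ have changed places.

For (P2), fix arbitrary injections and increase $z_0$. Then $\Delta\alpha\ge0\ge\Delta\beta$. Since $\sigma$ is $1$-Lipschitz, $|\Delta\chi|\le L\Delta\alpha-L\Delta\beta$. Hence $\Delta y'\ge0$.

*Step 2: closing the loop.* A sequence of $\binom K2$ adjacent exchanges reverses the order, giving $y_1>\dots>y_K$. For $1\le i<K$ add the neurons
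$$r_i=\sigma\Big(\frac{y-y_{i+1}}{y_i-y_{i+1}}\Big),\qquad s_i=\sigma(1-r_i).$$
On class $k$, $s_i$ equals $1$ if $i<k$ and $0$ otherwise. Now give $z_0$ the equation
$$z_0=\sigma\Big(1+\sum_{i<K}s_i\Big). \tag{6}$$

For arbitrary injections, (P2) shows that each $r_i$ is nondecreasing in $z_0$ and each $s_i$ is nonincreasing. The right side of (6), with any injection in place of the $1$, is therefore continuous and nonincreasing in $z_0$. It has exactly one fixed point, which determines all other neurons. So the head is well-posed.

For $x\in X_k$, the value $z_0=k$ solves (6). By (P1), the head collapses the data.

*Step 3: completing the simplex.* Let $\Gamma$ be the Gram matrix of the centered class features obtained so far, so that $\Gamma\mathbf 1=0$. For $\lambda>\|\Gamma\|_2$ we can write
$$\lambda\Pi-\Gamma=\sum_{j<K}f_jf_j^T,\qquad f_j\perp\mathbf 1.$$
Every function of the class is an affine function of $(s_1,\dots,s_{K-1})$. For each $j$ we can therefore add a neuron whose value on class $k$ is $f_j(k)+C$, where $C$ makes all these values positive.

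These neurons feed into no others, so well-posedness is preserved. The centered Gram matrix becomes $\lambda\Pi$, and the width is $1+3\binom K2+3(K-1)$. ∎

## Appendix B. Gaussian estimates

**Lemma B.1.** *The minimizer defining $\Psi(a,b)$ is positive and satisfies $at=b\,\mathbb E(G-t)_+$. For $c>0$,*
$$\Psi(a,b)<\Psi(a,b+c)<\Psi(a,b)+c\le\Psi(a+c,b). \tag{7}$$
*Also, $\Psi(a,b)=a\psi(b/a)$, the function $\psi$ is concave, and $\psi(r)\sim2\log r$ as $r\to\infty$.*

*Proof.* The objective is strictly convex. Its derivative is $2at-2b\,\mathbb E(G-t)_+$, which is negative at $0$. For $t\ge0$ we have $0<\mathbb E(G-t)_+^2\le\frac12$ and $1+t^2\ge1$, which gives (7). Homogeneity is immediate, and $\psi$ is a minimum of affine functions.

For $t\ge0$, $\mathbb E(G-t)_+^2\le\frac12e^{-t^2/2}$. Taking $t=\sqrt{2\log r}$ gives $\psi(r)\le2\log r+\frac32$. Now fix $\varepsilon\in(0,1)$. If $t^2\le2(1-\varepsilon)\log r$, the objective is at least $r\,\mathbb P(G>t+1)\ge r^{\varepsilon-o(1)}$. For large $r$ the minimizer thus has $t^2>2(1-\varepsilon)\log r$. ∎

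We use two published results. Let $\mathcal C\subset\mathbb R^m$ be a closed convex cone, let $\mathbf G\sim\mathcal N(0,I_m)$, and let $X$ be a standard Gaussian $m\times d$ matrix.

**(F1)** [13, Theorem I and Proposition 2.4]. If $\eta\in(0,1)$ and
$$m\ge d\ge\mathbb E\operatorname{dist}^2(\mathbf G,\mathcal C)+\sqrt{8m\log(4/\eta)},$$
then the range of $X$ meets $\mathcal C\setminus\{0\}$ with probability at least $1-\eta$.

**(F2)** Gordon's inequality [14]. For a nonempty compact set $\Lambda$ of unit vectors,
$$\mathbb E\min_{\|v\|=1}\max_{\lambda\in\Lambda}\lambda^TXv\ge\mathbb E\max_{\lambda\in\Lambda}\lambda^T\mathbf G-\sqrt d.$$

If the polar cone $\mathcal C^\circ$ contains a line and $\Lambda$ is its set of unit vectors, then $\max_{\lambda\in\Lambda}\lambda^Tu=\operatorname{dist}(u,\mathcal C)$. The minimum in (F2) is $1$-Lipschitz in $X$. In this case Gaussian concentration gives, for $s>0$,

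$$\mathbb P\Big(\min_{\|v\|=1}\operatorname{dist}(Xv,\mathcal C)\le\mathbb E\operatorname{dist}(\mathbf G,\mathcal C)-\sqrt d-s\Big)\le e^{-s^2/2}. \tag{8}$$

For a set $S$ of classes, write $X_S=\bigcup_{j\in S}X_j$, $n_S=|X_S|$ and $p_S=\sum_{j\in S}p_j$.

**Lemma B.2.** *If $S\ne\emptyset$, $l\notin S$ and $\delta>\Psi(p_l,p_S)$, then $l\to S$ w.h.p.*

*Proof.* If $d\ge n_l+n_S$, the points involved are almost surely affinely independent, and a witness exists.

Otherwise, let $\mathcal C$ be the cone of vectors indexed by $X_l\cup X_S$ that equal some $\tau$ on $X_l$ and are at most $\tau$ on $X_S$. Taking $\tau=t$ shows that, for every $t$,
$$\mathbb E\operatorname{dist}^2(\mathbf G,\mathcal C)\le n_l(1+t^2)+n_S\,\mathbb E(G-t)_+^2.$$
By (F1), w.h.p. some nonconstant affine $g$ vanishes on $X_l$ and is nonpositive on $X_S$.

Almost surely, the data points on any one hyperplane are affinely independent. Choose an affine $h$ equal to $1$ on $X_l$ and to $0$ on $X_S\cap\{g=0\}$. Then $h+Lg$ is a witness for large $L$. ∎

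The next lemma replaces the separate rejection constraints by a single averaged constraint. The threshold does not move, which is why monotone recurrence cannot help on balanced classes.

**Lemma B.3.** *Let $\{l\}$, $S\ne\emptyset$ and $T$ be disjoint sets of classes, and suppose $\delta<\Psi(p_l,p_S)+p_T$. For $I\subseteq X_l$, let $\mathcal C_I$ be the cone of vectors $u$, indexed by $I\cup X_S\cup X_T$, that equal a constant $\tau$ on $I$, are constant on each class in $T$, and satisfy*
$$\sum_{j\in S}n_j\Big(\max_{X_j}u-\tau\Big)\le0.$$
*There is $c>0$ such that, for each sufficiently small $\eta>0$, w.h.p.*
$$\operatorname{dist}\big((v^Tx)_x,\ \mathcal C_I\big)\ge c\sqrt N\,\|v\|$$
*for all $v\in\mathbb R^d$ and all $I$ of size $\lceil(1-\eta)n_l\rceil$.*

*Proof.* Fix the indices of $I$. The cone $\mathcal C_I$ is closed and convex. Its polar contains every zero-sum vector supported on $I$, so (8) applies.

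Put $a=(1-\eta)p_l$. Let $t$ be the minimizer for $\Psi(a,p_S)$ and let $\theta=\mathbb E(G-t)_+$, so that $at=p_S\theta$. Writing $\operatorname{av}$ for an empirical average, define
$$\lambda_x=\begin{cases}
\mathbf G_x-\operatorname{av}_I\mathbf G-\theta n_S/|I|,&x\in I,\\[2pt]
\theta\,(\mathbf G_x-t)_+\big/\operatorname{av}_{X_j}(\mathbf G-t)_+,&x\in X_j,\ j\in S,\\[2pt]
\mathbf G_x-\operatorname{av}_{X_j}\mathbf G,&x\in X_j,\ j\in T.
\end{cases}$$
The denominators are positive w.h.p. The entries sum to $-\theta n_S$ on $I$ and to zero on each class in $T$. On a class $j\in S$ they are nonnegative and sum to $\theta n_j$. Hence, for $u\in\mathcal C_I$,
$$\lambda^Tu\le\theta\sum_{j\in S}n_j\Big(\max_{X_j}u-\tau\Big)\le0.$$
So $\lambda\in\mathcal C_I^\circ$.

By the law of large numbers, in probability,
$$\frac{\|\lambda\|^2}N\to a(1+t^2)+p_S\,\mathbb E(G-t)_+^2+p_T,\qquad
\frac{\lambda^T\mathbf G}N\to a+p_S\big(\mathbb E(G-t)_+^2+t\theta\big)+p_T.$$
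Both limits equal $\Psi(a,p_S)+p_T$. Since $\operatorname{dist}(\mathbf G,\mathcal C_I)$ is nonnegative and at least $\lambda^T\mathbf G/\|\lambda\|$,
$$\liminf N^{-1/2}\,\mathbb E\operatorname{dist}(\mathbf G,\mathcal C_I)\ge\sqrt{\Psi(a,p_S)+p_T}.$$

Define $c$ by $4c=\sqrt{\Psi(p_l,p_S)+p_T}-\sqrt\delta$. For small $\eta$ and large $N$, we have $\mathbb E\operatorname{dist}(\mathbf G,\mathcal C_I)-\sqrt d\ge2c\sqrt N$, and there are at most $e^{c^2N/4}$ choices of $I$. Apply (8) with $s=c\sqrt N$ and take a union bound. ∎

**Corollary B.4.** *Under the same hypothesis, w.h.p. no nonconstant affine $g$ vanishes on $X_l$, is constant on each class in $T$, and satisfies $\sum_{j\in S}n_j\max_{X_j}g\le0$.*

*Proof.* The linear part $v\ne0$ of such a function would have $(v^Tx)_x\in\mathcal C_I$. ∎

## Appendix C. Proofs under balanced and imbalanced settings

Since $K$ is fixed, we may apply Appendix B to all relevant choices of $l,S,T$ simultaneously. By (7), $\Psi$ increases strictly in each argument, and $a\mapsto\Psi(a,s-a)$ is strictly increasing on $(0,s)$.

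### C.1 Proof of Theorem 4.1

**Case 1: explicit heads.** Suppose $\delta>\delta_{\rm EX}$. For every $k\ge2$, Lemma B.2 gives a witness $g_k$ of $k\to[K]\setminus\{k\}$. The neurons $\sigma(g_k)$ send class $1$ to zero and the other classes to distinct basis vectors. If $p_1=p_2$, class $1$ also has a witness, and we obtain full collapse.

Conversely, a collapsing explicit head has a neuron $\sigma(h)$ with different values on classes $1$ and $2$. Let $l\in\{1,2\}$ have the larger value $\tau>0$. Let $T$ consist of the other classes with value at least $\tau$, and let $S\ne\emptyset$ consist of the classes with smaller value. Then $h-\tau$ vanishes on $X_l$, is constant on each class in $T$, and is negative on $X_S$. By (7),
$$\Psi(p_l,p_S)+p_T\ge\Psi(p_l,1-p_l)\ge\delta_{\rm EX}.$$
Corollary B.4 excludes such a neuron when $\delta<\delta_{\rm EX}$.

**Case 2: contractive and monotone heads.** Suppose $\delta>\delta_{\rm MON}$. For $k\ge2$, Lemma B.2 gives a witness $g_k$ of $k\to\{1,\dots,k-1\}$. Put $g_1=1$, and let $L$ be the largest value of any $g_k$ on the data. For $0<\theta<1$ define
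$$z_k=\sigma\Big(\theta^{K-k}g_k(x)-L\sum_{j>k}\theta^{j-k}z_j\Big).$$
For $x\in X_l$, solve these equations from $k=K$ downward. We get $z_k=0$ for $k>l$, and then $z_l=\theta^{K-l}$. For $k<l$ the argument of $\sigma$ is $\theta^{K-k}(g_k(x)-L)\le0$.

This head collapses the data. It has $\|A\|_F\le KL\theta$, which is less than $\min(1,E_H)$ for small $\theta$. Theorem 3.1(a) then supplies a contractive head with full collapse.

Conversely, suppose $\delta<\Psi(p_k,P_{k-1})$ for some $k$, and suppose a monotone head collapses the data. Take the functions in (3). Multiply the inequality for each pair $l<j\le k$ by $n_ln_j$ and sum. This gives
$$\sum_{l\le k}n_l\sum_{j\le k,\ j\ne l}n_j\max_{X_j}g_l<0.$$
Some inner sum is negative, and the corresponding $g_l$ is nonconstant. But for every $l\le k$,
$$\Psi(p_l,P_k-p_l)\ge\Psi(p_k,P_{k-1})>\delta. \tag{9}$$
W.h.p. this is excluded by Corollary B.4, with $S=[k]\setminus\{l\}$ and $T=\emptyset$.

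**Case 3: well-posed heads.** For $k<l$ we have $\Psi(p_l,p_k)\le\Psi(p_2,p_1)$. If $\delta>\delta_{\rm WP}$, Lemma B.2 gives $l\to k$ for all $k<l$. If $\delta<\delta_{\rm WP}\le\Psi(p_1,p_2)$, Corollary B.4 excludes both $1\to2$ and $2\to1$. Theorem 3.1(b) gives both conclusions. ∎

### C.2 Proof of Theorem 4.2

By (9), Lemma B.3 applies to every $l\le k$, with $S=[k]\setminus\{l\}$, $T=\emptyset$ and a common $\eta$. We work on the event that its conclusions hold and that the data matrix has operator norm at most $2(\sqrt N+\sqrt d)$. This event has probability tending to one.

Constants $C$ depend only on $\delta$ and the proportions. Put $w_j=n_j/(n_1+\dots+n_k)$ for $j\le k$.

*Step 1: one affine function.* Let $l\le k$, and let $I\subseteq X_l$ have size $\lceil(1-\eta)n_l\rceil$. Suppose $g(x)=v^Tx+\beta$ satisfies
$$g(x)\le t_j+\xi_x\quad(x\in X_j,\ j\le k),\qquad\text{with equality on }I.$$
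Writing $\varepsilon^2=\frac1N\sum_x\xi_x^2$, we claim that
$$t_l-\sum_{j\le k}w_jt_j\le C\varepsilon. \tag{10}$$

We may assume the left side is positive. Let $u$ equal $t_l-\beta$ on $I$, and $\min(g,t_j)-\beta$ on $X_j$ for $j\in S$. Then $u\in\mathcal C_I$, and $u$ is within distance $\sqrt N\varepsilon$ of $(v^Tx)_x$. Lemma B.3 gives $\|v\|\le C\varepsilon$.

The operator norm bound now gives $\sum_x(v^Tx-\xi_x)^2\le CN\varepsilon^2$. Averaging the equalities over $I$ yields $t_l-\beta\le C\varepsilon$. Averaging the inequalities over $X_j$ yields $\beta-t_j\le C\varepsilon$. This proves (10).

*Step 2: one neuron.* Fix a head with $\|A\|_2\le\rho$, and put $r(x)=z(x)-\mu_j$ for $x\in X_j$. For each neuron $\nu$ let
$$\varepsilon_\nu^2=\frac1N\sum_x\big(r_\nu(x)^2+(Mr(x))_\nu^2\big).$$
Since $\|M\|_2\le2$, we have $\sum_\nu\varepsilon_\nu^2\le5\operatorname{tr}\Sigma_W$. For $l\le k$, define
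$$\bar\mu=\sum_{j\le k}w_j\mu_j,\qquad\gamma_l=M(\mu_l-\bar\mu),\qquad s_l=\mu_l-\min_{j\le k}\mu_j,$$
where the minimum is coordinatewise. Thus $0\le s_l\le\mu_l$.

Suppose neuron $\nu$ is positive on at least $\lceil(1-\eta)n_l\rceil$ points of $X_l$. By (2), Step 1 applies with $g=q_\nu$, $t_j=(M\mu_j)_\nu$ and $\xi_x=(Mr(x))_\nu$. It gives $\gamma_{l\nu}\le C\varepsilon_\nu$.

Otherwise the neuron vanishes on more than $\eta n_l$ points of $X_l$. At these points $r_\nu=-\mu_{l\nu}$, so $s_{l\nu}\le\mu_{l\nu}\le C\varepsilon_\nu$. In both cases,
$$s_{l\nu}\gamma_{l\nu}\le C\varepsilon_\nu\big(s_{l\nu}+|\gamma_{l\nu}|\big). \tag{11}$$

*Step 3: summing over neurons.* Let $\Delta=\max_{i,j\le k}\|\mu_i-\mu_j\|$. Then
$$\|s_l\|\le\sqrt k\,\Delta,\qquad\|\gamma_l\|\le2\Delta,\qquad\sum_{l\le k}w_l\|\mu_l-\bar\mu\|^2\ge w_k\Delta^2/2.$$
Using $\sum_lw_l\gamma_l=0$, then (11) and Cauchy–Schwarz,
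$$(1-\rho)\frac{w_k\Delta^2}2\le\sum_{l\le k}w_l\langle\mu_l-\bar\mu,\gamma_l\rangle=\sum_{l\le k}w_l\langle s_l,\gamma_l\rangle\le C\Delta\sqrt{\operatorname{tr}\Sigma_W}.$$
This is the stated bound.

*Step 4: optimality of the exponent.* Let the classes be balanced. In the proof of Lemma B.2, relax $u=\tau$ on $X_l$ to $u\ge\tau$. This replaces $1+t^2$ by the strictly smaller $\mathbb E(t-G)_+^2$. Prescribe $h$ only at the data points on $\{g=0\}$. The same argument shows that, for $\delta$ in an interval just below $\delta_{\rm MON}$, w.h.p. there are affine functions $g_l$ with $g_l\ge1$ on $X_l$ and $g_l\le0$ on all other classes.

Fix such a dataset. Put $\varepsilon=1-\rho$ and $\kappa=\varepsilon+\rho/K\ge1/K$, and take
$$A=\rho\Pi,\qquad q_j(x)=g_j(x)+\frac\kappa{2\varepsilon}.$$
For $x\in X_l$, let $z=\zeta e_l$ with $\zeta=1/(2\varepsilon)+g_l(x)/\kappa$. Then $(Mz)_l=q_l$. For $j\ne l$ and small $\varepsilon$,
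$$(Mz)_j=q_l-\varepsilon\zeta\ge q_l-1\ge q_j.$$
So $z$ is the equilibrium. As $\rho\to1$, $\operatorname{tr}\Sigma_W$ stays bounded while $\Delta\ge1/(2\varepsilon)$. Hence $\operatorname{tr}\Sigma_W/\Delta^2=O((1-\rho)^2)$, which rules out every smaller exponent. ∎

### C.3 Proof of Proposition 4.3

(i) For $2\le k<K$ we have $\Psi(p_k,P_{k-1})<\Psi(p_k,1-p_k)\le\delta_{\rm EX}$. The remaining term in $\delta_{\rm MON}$ is $\Psi(p_K,1-p_K)$. It equals $\delta_{\rm EX}$ if $p_K=p_2$, and is strictly smaller otherwise.

(ii) Put $r=p_1/p_2\ge1$. Then $(1-p_2)/p_2\le r+K-2$. Since $\psi$ is increasing and concave,
$$\frac{\delta_{\rm EX}}{\delta_{\rm WP}}\le1+\frac{\psi(r+K-2)-\psi(r)}{\psi(r)}\le1+\frac{\psi(K-1)-\psi(1)}{\psi(1)}.$$
Both inequalities are equalities for balanced classes.

(iii) By Lemma B.1, $\psi(2R+K-3)/R=O(1/\log K)$. So the contractive threshold in (4) equals $\psi(1)$ for large $K$. The explicit threshold in (4) is
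$$\psi\big(1+(K-2)/R\big)\sim2\log K\sim\psi(K-1).\qquad∎$$
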